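# Optimum Answer Sets Capture LOGSPACE^NP without Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer Set Programming (ASP) and its extension with quantifiers, ASP(Q), express optimization through weak constraints. Many completeness results are known for reasoning with them. However, such results do not tell which problems have a fixed encoding that makes no use of an ordering of the input. In this paper we show that normal function-free programs with one weak constraint define, under brave reasoning, exactly the queries in $\Theta_2^P=\mathrm{LOGSPACE}^{\mathrm{NP}}$ on finite structures without a built-in order. With $k$ alternating quantifiers and global weak constraints, one obtains exactly $\Theta_{k+1}^P$. We then show that first-order logic with one vectorized Lindström quantifier, which tests whether the independence number of a graph is odd, also captures $\mathrm{LOGSPACE}^{\mathrm{NP}}$ without order. This answers a question left open by Dawar, Gottlob and Hella in 1998. Further, we prove a dichotomy for all finite sets of hard and weak constraint types over a finite domain. First-order logic with the vectorized quantifier that compares two optimal costs either captures $\mathrm{LOGSPACE}^{\mathrm{NP}}$ or cannot express that a set has even size.

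## 1 Introduction

In Answer Set Programming (ASP) (Gelfond and Lifschitz 1991; Brewka et al. 2011), a problem is modeled by one program and its instances are given as facts. The reach of this method is described by capturing theorems in the style of Fagin (1974). Normal programs define exactly the queries in NP (Schlipf 1995), and disjunctive programs those in $\Sigma_2^P$ (Eiter et al. 1997). Neither theorem needs an order on the input.

Optimization is modeled with weak constraints (Buccafurri et al. 2000). Mazzotta et al. (2024) added them to ASP with Quantifiers (Amendola et al. 2019), obtaining the language $\mathrm{ASP}^\omega(\mathrm Q)$. For ground programs with $k$ alternating quantifiers and global weak constraints, they proved that brave reasoning is $\Delta_{k+1}^P$-complete. With one level and equal weights, it is $\Theta_{k+1}^P$-complete.

However, a completeness proof may build a new program for each instance, and may order the input to do so. Whether a fixed, order-free program exists is a different question. For $k=1$ it runs into an open problem of finite model theory.

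On *ordered* structures, the class $\Theta_2^P=\mathrm{LOGSPACE}^{\mathrm{NP}}$ is captured by first-order logic with suitable NP-computable Lindström quantifiers (Stewart 1993; Gottlob 1997). Dawar, Gottlob and Hella (1998) showed that these characterizations do not extend to unordered structures unless certain exponential hierarchies collapse. They observed that $\mathrm P^{\mathrm{NP}}$ can still be captured by Lindström quantifiers, not necessarily computable in NP, and left open whether the same is true of $\mathrm{LOGSPACE}^{\mathrm{NP}}$. We know of no subsequent solution. The two usual ways of removing an order do not apply. Guessing the order in front of the computation leads to $\Sigma_2^P$, and canonical labeling is not known to be possible with parallel NP calls.

In this paper, we answer the question positively by quantifying over optimum answer sets. The idea is to *optimize* over the order. A program guesses an order together with answers to the oracle calls, certifies the positive answers, and pays for the negative ones. Different orders may have different optimal costs. But an answer set that is optimal overall is also optimal for its own order, so it describes a correct computation.

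It follows that programs with $k$ alternating quantifiers and global weak constraints capture $\Theta_{k+1}^P$ (Theorem 2). For Boolean queries, a syntactic count of the variables in the weak constraints gives the number of oracle calls up to an additive constant (Theorem 1). The class $\Delta_{k+1}^P$ is obtained when polynomially many priority levels are supplied as data (Theorem 3).

We then rewrite every $\Theta_2^P$ query into a single application of one graph quantifier to quantifier-free formulas (Theorem 5), which settles the question of Dawar, Gottlob and Hella. Finally, we determine which finite-domain languages of hard and weak constraints give a quantifier of this strength. The resulting logic either captures all of $\Theta_2^P$ or fails to define even cardinality (Theorem 6). None of these results depends on a complexity assumption.

## 2 Answer Set Programs and Queries

*Structures and queries.* Structures are finite, nonempty and relational, and $n$ always denotes the number of elements of the input structure $A$. In proofs we may add constants to name a tuple of elements. A *query* of arity $r\ge0$ is a map $q$ with $q(A)\subseteq A^r$ that commutes with isomorphisms. It is *Boolean* if $r=0$.

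A linear order $<$ on $A$ determines the usual string $code(A,<)$, whose length is at least $n$ and polynomial in $n$. A machine *computes* $q$ if, for every $A$ and every $<$, it maps $code(A,<)$ to the code of $q(A)$ under $<$. A query belongs to a complexity class if the problem "$\bar a\in q(A)$?" does.

Following Gurevich (1988), a language with decidable syntax *captures* a class if its expressions define exactly the queries in the class, and a machine witnessing membership can be computed from each expression. No order on the input is assumed.

*Complexity classes.* A *round* is a list of oracle calls made in parallel. For $k\ge1$, the class $\Theta_{k+1}^P$ consists of the problems decidable in polynomial time with $O(\log n)$ calls to a $\Sigma_k^P$ oracle. One gets the same class with one round of polynomially many calls, or with a constant number of such rounds. Moreover, $\Theta_2^P=\mathrm{LOGSPACE}^{\mathrm{NP}}$ (Hemachandra 1989; Wagner 1990; Buss and Hay 1991). With no restriction on the calls, one gets $\Delta_{k+1}^P$.

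**Fact 1 (Fagin 1974; Stockmeyer 1976).** *An isomorphism-closed class of structures is in $\Sigma_k^P$ if and only if it is defined by a $\Sigma^1_k$ sentence, that is, a sentence $\exists\bar S_1\forall\bar S_2\cdots\varphi$ with $k$ alternating blocks of relation quantifiers and $\varphi$ first-order. For $k=1$, one may take $\varphi=\forall\bar x\exists\bar y\,\psi$ with $\psi$ quantifier-free.*

*Programs.* We use safe, normal, function-free programs with choice rules and hard constraints, under the answer set semantics. There are no aggregates, no arithmetic and no built-in order comparisons.

A weak constraint has the form $\leftarrow_w B\ [w@l,T]$, where $B$ is a body, $w$ a nonnegative weight, $l$ a level and $T$ a tuple of terms. The cost of an interpretation at level $l$ is the sum of $w$ over the distinct ground triples $(w,l,T)$ that arise from true bodies. Cost vectors are compared lexicographically, highest level first.

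A *$k$-program* is an $\mathrm{ASP}^\omega(\mathrm Q)$ program (Mazzotta et al. 2024)
$$\Pi=\exists^{st}P_1\,\forall^{st}P_2\cdots\Box_kP_k:C:C^w$$
with $k$ alternating quantifiers whose weak constraints are all global. That is, they all lie in $C^w$ and refer to predicates of $P_1$. The program $C$ is stratified with hard constraints. No predicate defined in a subprogram occurs in an earlier one.

An answer set $X_1$ of $P_1$ is a *quantified answer set* if, for every answer set $X_2$ of $P_2$, there is an answer set $X_3$ of $P_3$, and so on, such that $C$ has an answer set. Here each subprogram is evaluated with the atoms of the earlier ones fixed to their chosen values. A quantified answer set is *optimal* if its cost under $C^w$ is least. A $1$-program with $C=\emptyset$ is an ordinary ASP program with weak constraints.

*Programs as queries.* The program $\Pi[A]$ is obtained by adding to $P_1$ the facts $dom(a)$ for $a\in A$ and $R(\bar a)$ for $\bar a\in R^A$. The elements of $A$ are fresh constants that are not integers. Given a predicate $out$ of $P_1$, the program *defines* the query
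$$q(A)=\{\bar a\in A^r\mid out(\bar a)\text{ belongs to some optimal quantified answer set of }\Pi[A]\}.$$
This map commutes with isomorphisms for every $\Pi$. We call $\Pi$ *determinate* if each $\Pi[A]$ has an optimal quantified answer set, and all such sets agree on $out$. For determinate programs, brave and cautious reasoning coincide.

## 3 Optimizing over Orders

In this section, we replace the order used by an oracle machine with an optimization criterion.

Let $M$ be a deterministic polynomial-time machine with an oracle $O\in\Sigma_k^P$. By padding and clocking, we assume that $M$ makes exactly $\ell(n)$ rounds of exactly $m(n)$ calls, and halts in polynomial time, whatever answers it receives.

**Definition 1 (Sound table).** Fix an input of $M$. A *table* $b\in\{0,1\}^{\ell\times m}$ determines a run of $M$, in which row $i$ supplies the answers of round $i$. The table is *sound* if every call answered by $1$ in this run belongs to $O$. Its *deficit* $z(b)$ is the number whose digits in base $m+1$ are the numbers of zeros in rows $1,\dots,\ell$, with row $1$ most significant. The *true table* is the one supplied by $O$.

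The next lemma is a standard argument (Krentel 1988; Hemachandra 1989).

**Lemma 1 (Optimality of the true table).** *On every input, the true table is the unique sound table of least deficit.*

*Proof.* The true table $b^*$ is sound. Let $b\neq b^*$ be sound, and consider the first row in which they differ. Both runs make the same calls in that round. By soundness, the ones of $b$ in this row form a proper subset of those of $b^*$. Hence $z(b)>z(b^*)$. □

The least deficit depends on the code of the structure, and not only on the structure.

**Example 1 (Impact of the order).** Suppose that $A$ has two elements and $M$ makes one round of three calls. Let the true answers be $100$ under the order $<_1$, and $110$ under $<_2$. The table $100$ is sound under both orders and has the same deficit under both, but under $<_2$ it may lead to a wrong output. Minimizing over orders and tables together selects $(<_2,110)$. This discards $<_1$ altogether, which does no harm, since one correct run is enough.

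A *measure* is a polynomial-time computable, isomorphism-invariant function $\mu(A,\bar T)\in\mathbb N$, where $\bar T$ interprets a fixed list of new relation symbols. It *covers* $M$ if, for each $A$, it takes every value below $(m(n)+1)^{\ell(n)}$ as $\bar T$ varies.

**Lemma 2 (Order elimination).** *Let $M$ compute a query $q$, and let $\mu$ cover $M$. There is a $\Sigma^1_k$ sentence $\Phi(\bar T,Out)$ such that, for every $A$:*

1. *some expansion $(A,\bar T,Out)$ satisfies $\Phi$;*
2. *every such expansion with least $\mu(A,\bar T)$ has $Out=q(A)$.*

*Proof.* Let $\mathcal K$ be the class of structures $(A,\bar T,Out)$ for which there are a linear order $<$ and a sound table $b$ for $code(A,<)$ such that

- $z(b)=\mu(A,\bar T)$, and
- the run determined by $b$ outputs the code of $Out$ under $<$.

This class is closed under isomorphism. It is in $\Sigma_k^P$: one guesses $<$ and $b$, simulates $M$, and verifies polynomially many statements of membership in $O$. Fact 1 gives a sentence $\Phi$ defining $\mathcal K$.

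Let $<$ be any order and $b^*$ its true table. Since $\mu$ covers $M$, some $\bar T^*$ has $\mu(A,\bar T^*)=z(b^*)$. Then $(A,\bar T^*,q(A))\in\mathcal K$, which proves (1).

Now let $(A,\bar T,Out)\in\mathcal K$ have least measure, with witnesses $<$ and $b$. Applying the previous paragraph to this same order gives $z(b)\le z(b^*)$. By Lemma 1, $b=b^*$. The run is therefore correct, and $Out=q(A)$. □

Note that the optimal orders need not be canonical. They may yield many different codes of $A$, all of which lead to the same output.

## 4 Expressiveness Issues

We now determine the queries defined by $k$-programs. The first step is a routine translation.

**Lemma 3 (From sentences to programs).** *For every $\Sigma_k^1$ sentence $\Phi(\bar T,Out)$ there is a $k$-program without weak constraints whose quantified answer sets on $A$, projected to $\bar T$ and $Out$, are exactly the expansions of $A$ satisfying $\Phi$. For $k=1$, one may take $C=\emptyset$.*

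*Proof.* Write $\Phi=\exists\bar S_1\forall\bar S_2\cdots\varphi$. A relation $S$ of arity $j$ is guessed by the rule
$$\{s(X_1,\dots,X_j)\}\leftarrow dom(X_1),\dots,dom(X_j).$$
Let $P_1$ guess $\bar T$, $Out$ and $\bar S_1$, and let $P_i$ guess $\bar S_i$ for $i>1$.

The program $C$ has one predicate for each subformula of $\varphi$. It computes conjunctions by joins, existential quantifiers by projections, and negations by negative literals guarded by $dom$. Equality is given by $eq(X,X)\leftarrow dom(X)$. A final constraint requires $\varphi$ to hold. Since $C$ is nonrecursive, for $k=1$ it can be moved into $P_1$. □

*Counting oracle calls.* The input contains no integers, so a variable weight or level can be replaced by the finitely many integers of the program. Except in Theorem 3, we therefore take weights and levels to be constants.

**Definition 2 (Degree).** The *width* of a weak constraint $\leftarrow_w B\ [w@l,T]$ is the number of distinct variables in $T$. The width of a level is the largest width of its weak constraints. The *degree* of a program is the sum of the widths of its levels.

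**Theorem 1 (Degree and oracle calls).** *Let $k,s\ge1$, and let $d=a_1+\dots+a_s$ with all $a_i\in\mathbb N$. For a Boolean query $q$, the following are equivalent.*

1. *A $k$-program of degree at most $d$ defines $q$.*
2. *$q$ is computable in polynomial time with $d\log_2n+O(1)$ calls to a $\Sigma_k^P$ oracle.*
3. *$q$ is computable in polynomial time with one round of $O(n^d)$ calls to a $\Sigma_k^P$ oracle.*
4. *A determinate $k$-program with unit weights and $s$ levels, of widths $a_1,\dots,a_s$, defines $q$.*

*Proof.* (1 ⇒ 2) The cost at a level of width $a$ is a nonnegative integer bounded by $O(n^a)$. So all cost vectors lie in an explicit set of $O(n^d)$ vectors.

The program is fixed, so grounding and answer set checking take polynomial time. Hence it is a $\Sigma_k^P$ question whether some quantified answer set has cost at most a given vector. Binary search finds the optimal cost with $d\log_2n+O(1)$ calls. One more call asks whether a quantified answer set of that cost contains $out$. If there is no quantified answer set, this call correctly answers no.

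(2 ⇒ 3) The tree of all possible calls has $O(n^d)$ nodes. Make all these calls in parallel.

(3 ⇒ 4) Let $M$ make exactly $cn^d$ calls, with $c\ge1$. Take relation symbols $T_{i,j}$ of arity $a_i$, for $i\le s$ and $j\le c$, and put $u_i=\sum_j|T_{i,j}|$. The vector $(u_s,\dots,u_1)$ takes
$$\prod_i(cn^{a_i}+1)\ \ge\ cn^d+1$$
values. Let $\mu$ be its lexicographic rank among these values, counted from $0$. Then $\mu$ covers $M$.

Apply Lemmas 2 and 3, and add the weak constraints
$$\leftarrow_w t_{i,j}(X_1,\dots,X_{a_i})\ \ [1@i,\,j,X_1,\dots,X_{a_i}].$$
The cost at level $i$ is $u_i$. Thus the optimal quantified answer sets minimize $\mu$, and Lemma 2 shows that the program is determinate and defines $q$.

(4 ⇒ 1) is immediate. □

In particular, levels and variables are interchangeable for Boolean queries. A program with $d$ levels of width one can be replaced by a program with one level of width $d$, and conversely.

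**Theorem 2 (First capturing result).** *For every $k\ge1$, the $k$-programs capture $\Theta_{k+1}^P$. Every query in this class, of any arity, is defined by a determinate $k$-program with a single weak constraint of weight $1$. In particular, ordinary ASP programs with one weak constraint capture $\mathrm{LOGSPACE}^{\mathrm{NP}}$.*

*Proof.* (Membership) Use the algorithm of (1 ⇒ 2) above, with $out(\bar a)$ in the last call. The machine is obtained effectively from the program.

(Definability) Run the decision procedure for all tuples $\bar a$ in parallel. This gives a machine that computes $q(A)$ with one round of $cn^d$ calls, for some $c$ and $d$. Lemma 2 holds for all arities, so the construction of (3 ⇒ 4) applies with $s=1$. To obtain a single weak constraint, add the rules $pay(j,\bar X)\leftarrow t_{1,j}(\bar X)$ to $P_1$, and use
$$\leftarrow_w pay(J,\bar X)\ \ [1@1,J,\bar X].\qquad\square$$

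*Levels as data.* By Theorem 2, a fixed $k$-program on uninterpreted constants stays within $\Theta_{k+1}^P$, although brave reasoning over ground $k$-programs is $\Delta_{k+1}^P$-complete. The difference is accounted for by the supply of levels.

Let $\ell(n)\ge1$ be polynomially bounded and computable in time polynomial in $n$. A program is run *with $\ell$ levels* if its input also contains the facts $lev(i)$ for $1\le i\le\ell(n)$ and $next(i,i+1)$ for $1\le i<\ell(n)$. These facts do not mention the elements of $A$. Weights and levels may now be variables.

**Theorem 3 (Second capturing result).** *The $k$-programs run with $\ell$ levels capture polynomial time with $O(\ell(n))$ rounds of calls to a $\Sigma_k^P$ oracle. In particular, a query is in $\Delta_{k+1}^P$ if and only if, for some $c$, it is defined by a $k$-program run with $n^c$ levels.*

*Proof.* (Membership) There are $\ell(n)+O(1)$ levels, each with polynomially bounded cost. Determine the optimal costs from the highest level down, using one round per level to try all values. A last round determines $out$.

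(Definability) Let $M$ compute $q$ with $c\,\ell(n)$ rounds of $m(n)$ calls. Choose $c'$ and $d$ with $c'n^d\ge(m(n)+1)^c$. Let $A^+$ be the structure formed by $A$ and the supplied levels, with the relations $dom$, $lev$ and $next$. Isomorphic copies of such structures are recognizable in polynomial time, so the proofs of Lemmas 2 and 3 apply with $A^+$ in place of $A$.

Take symbols $T_1,\dots,T_{c'}$ of arity $d+1$. Let $u_i$ count the pairs $(j,\bar a)$ with $\bar a\in A^d$ and $T_j(i,\bar a)$. The vector $(u_\ell,\dots,u_1)$ takes $(c'n^d+1)^\ell\ge(m+1)^{c\ell}$ values, so its lexicographic rank covers $M$. This rank is minimized by the weak constraints
$$\leftarrow_w t_j(L,\bar X),lev(L),dom(X_1),\dots,dom(X_d)\ \ [1@L,j,\bar X].\qquad\square$$

The degree cannot be bounded unless the polynomial hierarchy collapses. The proof adapts the easy–hard argument of Kadin (1988), and uses a signature that depends on $d$.

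**Theorem 4 (Degree hierarchy).** *Let $k\ge1$ and $d\ge0$. Suppose that, over every signature, each Boolean query defined by a $k$-program of degree $d+1$ is defined by one of degree at most $d$. Then $\Pi_k^P\subseteq\Sigma_k^P/\mathrm{poly}$, and the polynomial hierarchy collapses.*

*Proof.* Let $O$ be $\Sigma_k^P$-complete. A structure with a linear order and a relation of arity $d+2$ lists $t=n^{d+1}$ strings $x_1,\dots,x_t\in\{0,1\}^n$. Let $q$ state that the input has this form and that an odd number of the $x_i$ lie outside $O$. By Theorem 1, $q$ is definable in degree $d+1$, and hence by a program of degree at most $d$.

Number the $O(n^d)$ possible cost vectors of this program from worst to best, starting at $0$. Give a quantified answer set with cost number $\rho$ the score $2\rho+1$ if it contains $out$, and $2\rho$ otherwise. Let $g(\bar x)$ be the largest score, or $0$ if there is none. Then:

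- $0\le g\le N$, where $N=O(n^d)$;
- $g$ is odd exactly when $q$ holds;
- the predicate $g(\bar x)\ge v$ is in $\Sigma_k^P$.

Fix $n$ such that $t>N$ and $O$ has a string of length $n$. For strings $z_1,\dots,z_j$ of length $n$, put
$$G(z_1,\dots,z_j)=\max\{g(z_1,\dots,z_j,y_{j+1},\dots,y_t)\mid y_{j+1},\dots,y_t\in O\cap\{0,1\}^n\}.$$
The predicate $G(\bar z)\ge v$ is also in $\Sigma_k^P$. If no $z_i$ is in $O$, then $G(\bar z)\equiv j\pmod 2$.

Starting from the empty sequence, append strings outside $O$ for as long as this can strictly decrease $G$. The resulting sequence $\bar z$ has length at most $N<t$. If $x\in O$, then $G(\bar z,x)\le G(\bar z)$ by definition. If $x\notin O$, then $G(\bar z,x)$ differs from $G(\bar z)$ in parity, and it is not smaller by the choice of $\bar z$. Thus
$$x\notin O\iff G(\bar z,x)>G(\bar z).$$
This is a $\Sigma_k^P$ test with advice $(\bar z,G(\bar z))$. The advice can also handle the finitely many small lengths, and the lengths at which $O$ is empty. Hence $\Pi_k^P\subseteq\Sigma_k^P/\mathrm{poly}$, which implies $\mathrm{PH}=\Sigma_{k+2}^P$ (Yap 1983). □

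## 5 Rewriting into a Single Quantifier

In this section, we turn the case $k=1$ into a characterization by Lindström quantifiers.

Let $K$ be an isomorphism-closed class of structures with relations of arities $r_1,\dots,r_s$. The logic $\mathrm{FO}(K)$ extends first-order logic by the *vectorized quantifier* for $K$. For each $e\ge1$, it allows formulas
$$K\,\bar x_1\cdots\bar x_s\,(\varphi_1,\dots,\varphi_s),\qquad|\bar x_i|=e\,r_i.$$
Such a formula holds in $A$ if the structure with universe $A^e$ and the relations defined by the $\varphi_i$ belongs to $K$. The $\varphi_i$ may have further free variables, which act as parameters.

Let $\mathrm{ODD}$ be the class of structures $(U,V,E)$, with $V$ unary and $E$ binary, in which the largest subset of $V$ containing no two distinct $E$-related elements has odd size. We write $\alpha(G)$ for the independence number of a graph $G$.

*Quantifier-free constructions.* It is convenient to describe structures with tagged elements.

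**Definition 3 (Construction).** A *construction* builds a structure $B(A)$ from $A$. Its elements are pairs $(t,\bar a)$, where $t$ belongs to a fixed finite set of tags and $\bar a\in A^{r_t}$. For each choice of tags, membership in $B(A)$ and the relations of $B(A)$ are given by quantifier-free formulas in the entries of the tuples and the parameters.

**Lemma 4 (Removing tags).** *For every construction there are a number $e$ and quantifier-free formulas that define $n(n-1)$ disjoint copies of $B(A)$ inside $A^e$. The set of tuples used, and the relation of lying in the same copy, are also quantifier-free. No tuple $(a,\dots,a)$ is used.*

*Proof.* Let the tags be $1,\dots,s$. There is one copy for each pair $(u,v)$ with $u\ne v$. In it, $(t,\bar a)$ is represented by $(u,v,w_1,\dots,w_s,\bar a,u,\dots,u)$, where $w_t=v$ and $w_i=u$ for $i\neq t$. The copy and the tag are recognized by equalities. □

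*Rewriting into a graph.*

**Proposition 1 (Graph normal form).** *For every Boolean query $q$ in $\Theta_2^P$, there is a construction of a graph $G=G(A)$ with a distinguished vertex $y$ such that*
$$q(A)\text{ is true}\iff\alpha(G)\text{ is odd}\iff\alpha(G-y)<\alpha(G).$$

*Proof.* Let $M$ compute $q$ with one round of $N=cn^d$ calls. Take symbols $T_1,\dots,T_c$ of arity $d$, and the measure $|\bar T|=\sum_j|T_j|$. By Fact 1, the sentence of Lemma 2 can be written as
$$\exists\bar S\,\forall\bar x\,\exists\bar z\ \psi$$
with $\psi$ quantifier-free. Let $p=|\bar x|$. Call an atom *guessed* if its symbol is among $\bar S,\bar T,Out$. Call an interpretation of these symbols a *model* if it satisfies $\forall\bar x\exists\bar z\,\psi$.

Each vertex of $G$ *asserts* truth values for some ground guessed atoms. There are three kinds of vertices.

- For each of the $N$ ground atoms $T_j(\bar a)$, two vertices assert that it is false.
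- One vertex $y$ asserts that $Out$ is true.
- The *check vertices* are tuples $(\varepsilon,i,\bar w,\bar a,\bar b)$, where $1\le i\le2c+2$, $\bar w\in A^d$, $\bar a\in A^p$, $\bar b\in A^{|\bar z|}$, and $\varepsilon$ assigns truth values to the guessed atoms of $\psi$. We require that $\varepsilon$ agree on atoms that become identical under $(\bar x,\bar z)\mapsto(\bar a,\bar b)$, and that it make $\psi(\bar a,\bar b)$ true in $A$. The vertex asserts the values given by $\varepsilon$.

Two distinct vertices are adjacent if they assert opposite values for some ground atom, or if they are check vertices with the same $(i,\bar w,\bar a)$. With $\varepsilon$ and $i$ as part of the tag, all these conditions are quantifier-free.

Put $W=(2c+2)n^d$. This number is even and exceeds $2N+1$. Define the *value* of a model as
$$Wn^p+2(N-|\bar T|)+[Out],\tag{1}$$
where $[Out]$ is $1$ if $Out$ is true and $0$ otherwise.

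Every model gives an independent set whose size is its value. Indeed, for each $(i,\bar w,\bar a)$ take one check vertex that agrees with the model, and add all vertices of the first two kinds that agree with it. Since a model exists, $\alpha(G)\ge Wn^p$.

Conversely, let $X$ be a maximum independent set. It has at most $W$ check vertices for each $\bar a$. If it had none for some $\bar a$, then
$$|X|\le W(n^p-1)+2N+1<Wn^p,$$
which is impossible. The assertions of $X$ are consistent, so they extend to an interpretation. This is a model, because every $\bar a$ has a check vertex in $X$. Its value is at least $|X|$. If $y\notin X$, the first two terms of (1) already add up to at least $|X|$.

Thus $\alpha(G)$ is the largest value of a model. Since $[Out]<2$, a model of largest value has the least possible $|\bar T|$, say $\tau$. By Lemma 2, it has $Out=q(A)$. Hence
$$\alpha(G)=Wn^p+2(N-\tau)+[q(A)],$$
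which is odd exactly when $q(A)$ is true.

If $q(A)$ is true, the bound above for $y\notin X$ shows that every maximum independent set contains $y$. If it is false, a model of largest value gives a maximum independent set without $y$. □

**Theorem 5 (A logic for $\mathrm{LOGSPACE}^{\mathrm{NP}}$).** *The logic $\mathrm{FO}(\mathrm{ODD})$ captures $\mathrm{LOGSPACE}^{\mathrm{NP}}$ on all finite structures. Every query in this class is defined by one application of the quantifier to quantifier-free formulas.*

*Proof.* (Membership) Evaluate a formula from the inside out. An application of $\mathrm{ODD}$ needs one round of NP calls. These ask, for all parameter values and all $j$, whether the defined graph has an independent set of size $j$. A fixed formula thus needs a constant number of rounds.

(Definability) Treat the argument tuple of the query as constants, and apply Proposition 1 and Lemma 4. Make any two vertices in different copies adjacent. For $n\ge2$, the resulting graph has independence number $\alpha(G)\ge1$.

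It remains to handle $n=1$. Add $(a,\dots,a)$ as a vertex if the query holds in the one-element substructure on $a$, with all arguments equal to $a$. This condition is quantifier-free. Make each such vertex adjacent to all other vertices. For $n\ge2$ the independence number does not change. For $n=1$ it is $1$ if the query holds, and $0$ otherwise. □

Equivalently, $\mathrm{ODD}$ is complete for $\mathrm{LOGSPACE}^{\mathrm{NP}}$ under quantifier-free reductions that use no order. This is consistent with the negative result of Dawar et al. (1998), which concerns quantifiers computable in NP.

## 6 A Dichotomy for Hard and Weak Constraints

Maximum independent sets are described by one type of hard constraint and one type of weak constraint. We now ask which other types give a logic of the same power.

*Constraint languages.* A *language* $\Gamma$ is a finite family of functions $f\colon D^r\to\mathbb N\cup\{\infty\}$ on a finite nonempty set $D$. Each function is either *hard*, with values in $\{0,\infty\}$, or *weak*, with values in $\mathbb N$. We identify a relation with the function that is $0$ on it and $\infty$ elsewhere.

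An *instance* $I$ is a finite multiset of constraints $f(v_1,\dots,v_r)$ on variables. Its optimum $opt(I)$ is the least total cost of an assignment of values in $D$. An assignment is *feasible* if its cost is finite, and an instance is feasible if it has such an assignment. In ASP terms, a choice rule selects one value for each variable, and $\Gamma$ lists the available constraints.

An instance is coded by relations $R_f$ of arity $r+1$. A tuple $(v_1,\dots,v_r,t)\in R_f$ stands for the constraint $f(v_1,\dots,v_r)$. The entry $t$ only distinguishes copies, like the tuple of a weak constraint. Let $\mathrm{OPT}_\Gamma$ be the class of structures with two such families of relations, coding instances $I$ and $I'$ with $opt(I)\le opt(I')$.

A language is a *core* if no restriction to a proper nonempty subset of $D$ preserves the optimum of every instance. By repeatedly restricting $D$, we obtain from any $\Gamma$ a core with the same optima, and so with the same class $\mathrm{OPT}_\Gamma$.

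*Gadgets.* A *gadget* is an instance that may use elements of $D$ as constants and has some distinguished variables. Its function is obtained by minimizing the cost over the other variables.

**Definition 4 (Expressible function).** A function $g\colon D^r\to\mathbb Z\cup\{\infty\}$ is *expressible* if, for every bound $\beta\ge1$, there are a gadget function $g'$ and an integer $c$ such that $g'=g+c$ where $g$ is finite, and $g'\ge c+\beta$ elsewhere.

Expressible functions are closed under sums, substitution of variables and constants, minimization, and addition of integers. In each case, one combines gadgets taken with sufficiently large bounds. If $g$ is expressible and not identically $\infty$, then so is the relation $\operatorname{argmin}g$. For this, take $\beta$ copies of a gadget for $g$ whose bound exceeds $\min g$.

**Definition 5 (Cut function).** A binary function $h$ is a *cut function* if there are disjoint nonempty sets $Z_0,Z_1\subseteq D$ and an integer $\delta>0$ such that
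$$h(x,y)=\begin{cases}\delta&\text{if }x,y\in Z_0\text{ or }x,y\in Z_1,\\0&\text{if one of }x,y\text{ is in }Z_0\text{ and the other is in }Z_1,\\\infty&\text{otherwise.}\end{cases}$$

*Linear programming.* Let $I$ be feasible. For a variable $v$, let $D_v$ be the set of values that $v$ takes in feasible assignments. For a constraint $\gamma=f(v_1,\dots,v_r)$, let $X_\gamma$ be the set of tuples in $\prod_iD_{v_i}$ on which $f$ is finite.

Consider probability distributions $\lambda_v$ on $D_v$ and $\lambda_\gamma$ on $X_\gamma$ such that the $i$-th marginal of $\lambda_\gamma$ is $\lambda_{v_i}$. Let $lp(I)$ be the least total expected cost of the constraints under such distributions. Clearly $lp(I)\le opt(I)$.

**Lemma 5 (Cut or linear program).** *If $\Gamma$ expresses no cut function, then $lp(I)=opt(I)$ for every feasible instance $I$.*

The proof is in Appendix A. We now show that the two alternatives lead to logics of very different power.

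*Languages with a cut function.* We first remove constants by a standard argument (Huber et al. 2014; Kozik and Ochremiak 2015).

**Lemma 6 (Removing constants).** *Let $\Gamma$ be a core. There is a feasible instance $U$ on variables $x_a$, $a\in D$, with the following property. Let $I$ be a feasible instance with constants, and let $W>opt(I)$. Replace each constant $a$ in $I$ by $x_a$, and add $W$ copies of every constraint of $U$. The resulting instance $I^*$ has optimum $opt(I)+W\,opt(U)$.*

*Proof.* Call a map $e\colon D\to D$ *good* if $e\circ s$ is optimal whenever $s$ is an optimal assignment of a feasible instance without constants. Restricting $D$ to the image of a good map preserves all optima. As $\Gamma$ is a core, the good maps are permutations. They are closed under composition, so they form a group.

For each map $e$ that is not good, choose an instance $I_e$ and an optimal assignment $s_e$ witnessing this. Rename each variable $v$ of $I_e$ to $x_{s_e(v)}$, and let $U$ be the sum of the renamed instances. On the part coming from $I_e$, the assignment $x_a\mapsto g(a)$ has the cost of $g\circ s_e$. The identity is therefore optimal on every part. So any optimal $g$ for $U$ is optimal on every part, and must be good.

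Assigning $x_a\mapsto a$ shows that $opt(I^*)\le opt(I)+W\,opt(U)$. Since $W>opt(I)$, an optimal assignment $s$ of $I^*$ is optimal on $U$. It thus induces a good map $g$ on the variables $x_a$. The assignment $g^{-1}\circ s$ is also optimal and sends $x_a$ to $a$, which gives the reverse inequality. □

**Lemma 7 (Capturing with a cut function).** *If a core $\Gamma$ expresses a cut function, then $\mathrm{FO}(\mathrm{OPT}_\Gamma)$ captures $\Theta_2^P$.*

*Proof.* (Membership) Optima are infinite or polynomially bounded. So each application of the quantifier needs one round of NP calls, as in Theorem 5.

(Definability) Treat the arguments of the query $q$ as constants. Take $G=(V,E)$ and $y$ from Proposition 1, with $E$ a set of ordered pairs.

Form a multigraph $H$ on $V\cup\{v'\mid v\in V\}\cup\{o\}$. It has edges $uv,uo,vo$ for each $(u,v)\in E$, and edges $vv',v'o$ for each $v\in V$. Obtain $H^-$ from $H$ by replacing the edge $yy'$ with a loop at $y'$. Write $mono(\cdot)$ for the least number of monochromatic edges in a two-coloring.

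Given a coloring, let $S\subseteq V$ be the set of vertices colored like $o$. With the best colors for the vertices $v'$, the number of monochromatic edges of $H$ is
$$|E|+2\,|E\cap S^2|+|V\setminus S|.$$
For $H^-$, the last term becomes $|V\setminus(S\setminus\{y\})|$. In both cases, removing from $S$ an endpoint of an edge inside $S$ lowers the count. Hence
$$mono(H)=|E|+|V|-\alpha(G),\qquad mono(H^-)=|E|+|V|-\alpha(G-y).$$
So $q(A)$ is true exactly when $mono(H^-)>mono(H)$.

Take a gadget $h'$ for the cut function, with bound $1$ and additive constant $c$. The two multigraphs have the same number $\nu$ of vertices and the same number $\eta$ of edges. Fix $W>\delta\eta$. Let $I(H)$ contain a copy of $h'(u,v)$ for each edge $uv$. For each vertex $u$, let it also contain $W$ copies $h'(u,u_j)$ with fresh variables $u_j$.

Every copy costs at least $c$. A vertex with a value outside $Z_0\cup Z_1$ incurs an extra cost of at least $W$, so this never happens in an optimal assignment. Therefore
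$$opt(I(H))=c(\eta+W\nu)+\delta\,mono(H),$$
and likewise for $H^-$. Apply Lemma 6 to both instances, with a common multiplicity $W'$ that exceeds both optima. The additive terms agree, so
$$q(A)\text{ is true}\iff opt(I(H^-)^*)>opt(I(H)^*).$$

We can choose $W$ and $W'$ of the form $c'n^j$, so that copies are indexed by a tag and a $j$-tuple. Each variable and each constraint is then named by a tag and a tuple, and the pair of instances is given by a construction. Lemma 4 defines $n(n-1)$ disjoint copies of this pair, which multiplies both optima by $n(n-1)$. A negated application of $\mathrm{OPT}_\Gamma$ thus defines $q$ for $n\ge2$. The case $n=1$ is first-order definable. □

*Languages without a cut function.*

**Lemma 8 (Eventual constancy).** *Suppose that $lp(I)=opt(I)$ for every feasible instance of $\Gamma$. Then every sentence of $\mathrm{FO}(\mathrm{OPT}_\Gamma)$ over the empty signature has the same truth value on all sufficiently large sets.*

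*Proof.* We show by induction that every formula is equivalent, on all sufficiently large sets, to a quantifier-free one. Only the new quantifier needs an argument, and we may assume that it is applied to quantifier-free formulas.

Fix values $\bar p$ for the parameters. There are finitely many choices up to equality type. Let $I_n$ be either of the two instances defined on the set $\{1,\dots,n\}$. It suffices to show that, for large $n$, the value $opt(I_n)$ is always $\infty$ or is given by one polynomial in $n$. The comparison of two such functions is eventually constant.

Since the formulas are quantifier-free, $I_n$ is a subinstance of $I_{n+1}$. If some $I_n$ is infeasible, so are all later ones. Assume therefore that all are feasible.

The permutations of $\{1,\dots,n\}$ that fix $\bar p$ act on $I_n$ by automorphisms. Their orbits on variables, and on the constraints of each relation $R_f$, are the equality types over $\bar p$. For each $n$, the set $D_v$ thus depends only on the type of $v$. It can only shrink as $n$ grows. There are finitely many types, so all these sets stabilize.

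Averaging over the permutations gives an optimal solution of the linear program in which $\lambda_v$ and $\lambda_\gamma$ are constant on orbits. For large $n$, the solutions of this form make up a nonempty polytope that does not depend on $n$. In the objective, the expected cost of each orbit of constraints is multiplied by the size of the orbit. This size is a falling factorial, and so a polynomial in $n$.

The minimum is attained at one of the finitely many vertices of the polytope. Hence $opt(I_n)=lp(I_n)$ is the minimum of finitely many polynomials, and it eventually equals one of them. □

**Theorem 6 (Dichotomy).** *For every finite language $\Gamma$ of hard and weak constraints over a finite domain, exactly one of the following holds.*

- *(a) $\mathrm{FO}(\mathrm{OPT}_\Gamma)$ captures $\mathrm{LOGSPACE}^{\mathrm{NP}}$ on all finite structures.*
- *(b) Every sentence of $\mathrm{FO}(\mathrm{OPT}_\Gamma)$ over the empty signature has the same truth value on all sufficiently large sets. In particular, even cardinality is not definable.*

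*Case (a) holds if and only if a core of $\Gamma$ expresses a cut function.*

*Proof.* Replace $\Gamma$ by a core, which does not change the quantifier. If the core expresses a cut function, Lemma 7 gives (a). Otherwise Lemmas 5 and 8 give (b). The cases exclude each other, because even cardinality is in $\mathrm{LOGSPACE}^{\mathrm{NP}}$. □

**Example 2 (Weak versus hard constraints).** On $D=\{0,1\}$, the single weak constraint that charges $1$ for $x=y$ is a cut function and forms a core. It is therefore in case (a). A language with only hard constraints is in case (b), even if it is NP-hard, since $lp(I)=opt(I)=0$ for its feasible instances.

**Example 3 (Completeness without capturing).** Let $D=\{0,1,2,3\}$. Take one hard binary constraint, which allows $(0,0)$ and all pairs of distinct nonzero values. Take one weak constraint, which charges $1$ for the value $0$.

In the graph of hard constraints of an instance, a connected component can avoid $0$ if it is 3-colorable. Otherwise all its variables have $D_v=\{0\}$. Hence $lp(I)=opt(I)$, and the language is in case (b) by Lemma 8. Yet $\mathrm{OPT}_\Gamma$ can compare the numbers of non-3-colorable graphs in two lists, and so it is $\Theta_2^P$-complete under polynomial-time reductions (Lukasiewicz and Malizia 2017). Thus the boundary in Theorem 6 is not determined by computational complexity.

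## 7 Related Work

The complexity of weak constraints was studied by Buccafurri et al. (2000) for ASP, and by Mazzotta et al. (2024) for ASP(Q). Cuteri et al. (2026) settled coherence and brave reasoning for two quantifiers, including local weak constraints. These are completeness results in which the program is part of the input, whereas our results concern fixed programs. ASP systems do provide an order on constants, but a program that uses it may change its answer when the constants are renamed. The programs considered here cannot do so.

The closest work is that of Stewart (1993), Gottlob (1997) and Dawar et al. (1998), discussed in the introduction. Dawar (1995) related the existence of logics to completeness under first-order reductions. Canonical labeling is possible in polynomial time with an NP oracle (Blass and Gurevich 1984), and it is the usual route to logics for larger classes (Dahan and Dawar 2020). It already gives some logic for $\Delta_{k+1}^P$, and for $\Theta_{k+1}^P$ when $k\ge2$. For those classes, our contribution is the characterization by programs. For $\Theta_2^P$, the existence of a logic was itself the open point.

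Several ingredients of Sections 3–5 are classical. Lemma 1 combines Krentel's maximization over oracle answers with the census technique. Kolaitis and Thakur (1994) used Fact 1 to define polynomially bounded NP optimization problems in logic, starting from an objective that is given on structures. The graph of Proposition 1 follows the usual reduction from satisfiability to independent set, and Dahlhaus (1984) obtained order-free reductions to NP-complete problems. Lemma 2 supplies the missing step: it optimizes an objective that depends on the order, over all orders at once.

For languages with only weak constraints, Thapper and Živný (2016) proved that either linear programming is exact or Max-Cut can be simulated. Dawar and Wang (2015) derived a dichotomy for definability in fixed-point logic with counting. Theorem 6 allows hard constraints as well, and identifies the exact power of the logic on the expressive side. Our proof of Lemma 5 rests on the main theorem and the lifting construction of Kolmogorov et al. (2017). It also borrows the use of walks and neighborhoods from Hell and Nešetřil (1990).

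## 8 Conclusion

We showed that optimization can take the place of an order on the input. As a result, ASP with weak constraints is a logic for $\mathrm{LOGSPACE}^{\mathrm{NP}}$, and ASP(Q) with $k$ alternating quantifiers and global weak constraints is a logic for $\Theta_{k+1}^P$. One vectorized Lindström quantifier suffices for $\mathrm{LOGSPACE}^{\mathrm{NP}}$, and we classified the finite-domain constraint languages whose comparison quantifier has this power.

Our method does not produce a canonical labeling, and we leave open whether one can be computed with a single round of NP calls. Future work also includes the degree hierarchy over a fixed signature, such as that of graphs, and a finer description of the logics in case (b) of Theorem 6.

## Appendix A Proof of Lemma 5

We use the binary case of the main theorem of Kolmogorov et al. (2017), which is Theorem 22 in the arXiv version. In it, a function may take both nonzero finite values and the value $\infty$. The definition of $lp$ is unchanged.

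**Fact 2 (Kolmogorov et al. 2017).** *Let $\Lambda$ be a finite set of functions with values in $\mathbb Q\cup\{\infty\}$ on a finite domain. Suppose that some probability distribution on symmetric binary operations $g$ of the domain satisfies*
$$\mathbb E_g\,f(g(\bar x,\bar y))\le\tfrac12\big(f(\bar x)+f(\bar y)\big)\tag{2}$$
*for all $f\in\Lambda$ and all $\bar x,\bar y$ on which $f$ is finite, where $g$ acts coordinatewise. Then $lp(I)=opt(I)$ for every feasible instance $I$ of $\Lambda$.*

**Definition 6 (Repelling function).** A symmetric function $F\colon D^2\to\mathbb N\cup\{\infty\}$ is *repelling on* $B\subseteq D$ if it is infinite outside $B^2$, has minimum $0$, and satisfies $0<F(a,a)<\infty$ for all $a\in B$.

Lemma 5 follows from the next two lemmas.

**Lemma 9 (From a gap to a repelling function).** *If $lp(I)<opt(I)$ for some feasible instance $I$ of $\Gamma$, then $\Gamma$ expresses a repelling function.*

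*Proof.* Let $\Omega$ be the set of families $g=(g_v)$ of symmetric maps $g_v\colon D_v^2\to D_v$ such that
$$g(\bar x,\bar y):=\big(g_{v_i}(x_i,y_i)\big)_{i\le r}\in X_\gamma$$
for every constraint $\gamma=f(v_1,\dots,v_r)$ of $I$ and all $\bar x,\bar y\in X_\gamma$. The set $\Omega$ is nonempty, since a feasible assignment $s$ gives the constant maps $g_v\equiv s(v)$. Write $f_\gamma$ for the function used by $\gamma$.

*No distribution on $\Omega$ satisfies (2) for all $f_\gamma$ and all $\bar x,\bar y\in X_\gamma$.* Suppose that one does. Consider the domain $D'=\{(v,a)\mid a\in D_v\}$. Let $\Lambda$ contain the unary relations $\{v\}\times D_v$. For each $\gamma$, let it also contain the function that maps $((v_1,x_1),\dots,(v_r,x_r))$ to $f_\gamma(\bar x)$ for $\bar x\in X_\gamma$, and is infinite elsewhere.

Each $g\in\Omega$ gives a symmetric operation on $D'$. It acts by $g_v$ within $\{v\}\times D_v$, and sends all other pairs to one fixed element. So $\Lambda$ satisfies the hypothesis of Fact 2. Now restrict each variable $v$ of $I$ to $\{v\}\times D_v$, and replace each constraint by its counterpart in $\Lambda$. This preserves both $opt$ and $lp$, contradicting $lp(I)<opt(I)$.

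By the minimax theorem, there are thus nonnegative integers $w(\gamma,\bar x,\bar y)$ such that, for every $g\in\Omega$,
$$2\sum w(\gamma,\bar x,\bar y)\,f_\gamma(g(\bar x,\bar y))>\sum w(\gamma,\bar x,\bar y)\,\big(f_\gamma(\bar x)+f_\gamma(\bar y)\big).\tag{3}$$

*A symmetric instance.* Let $J$ have a variable $(v,a,b)$ for each variable $v$ of $I$ and all $a,b\in D_v$. Restrict this variable to $D_v$. The set $D_v$ is expressible, by the gadget formed by the hard constraints of $I$. For each $\gamma$ and all $\bar x,\bar y\in X_\gamma$, add the constraint
$$f_\gamma\big((v_1,x_1,y_1),\dots,(v_r,x_r,y_r)\big).$$
Add it once if $f_\gamma$ is hard, and $w(\gamma,\bar x,\bar y)+w(\gamma,\bar y,\bar x)$ times otherwise.

The swap $(v,a,b)\leftrightarrow(v,b,a)$ is an automorphism of $J$. The assignment $(v,a,b)\mapsto a$ is feasible, and its cost is the right side of (3). The feasible assignments that are invariant under the swap are exactly the members of $\Omega$, and their costs are given by the left side. Hence no optimal assignment of $J$ is invariant.

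*Identifying pairs.* Identify the variables $(v,a,b)$ and $(v,b,a)$, one pair at a time. The swap remains an automorphism throughout. At the end only invariant assignments are left, so some step increases the optimum. Let $J'$ be the instance just before such a step, and let $(v,a,b),(v,b,a)$ be the pair identified in it.

Let $F(x,y)$ be the least cost of $J'$ with these two variables set to $x$ and $y$, minus $opt(J')$. This function is expressible, is infinite outside $D_v^2$, and has minimum $0$. It is symmetric because of the swap. It is positive on the diagonal because the identification increases the optimum.

Finally, let $x\in D_v$, and take a feasible assignment $s$ of $I$ with $s(v)=x$. The assignment $(u,\cdot,\cdot)\mapsto s(u)$ is feasible for $J'$, so $F(x,x)<\infty$. Thus $F$ is repelling on $D_v$. □

**Lemma 10 (From a repelling function to a cut function).** *If $\Gamma$ expresses a repelling function, then it expresses a cut function.*

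*Proof.* Choose an expressible $F$ that is repelling on a set $B$ of least possible size. Let $H$ be the graph on $B$ whose edges are the pairs with $F(x,y)=0$. It has an edge and no loops. For $j\ge1$, the function
$$F^j(x,y)=\min\Big\{\sum_{i=1}^jF(x_{i-1},x_i)\ \Big|\ x_0=x,\ x_j=y\Big\}$$
is symmetric and expressible.

*The graph $H$ has no isolated vertices.* The set of its other vertices is $\operatorname{argmin}_x\min_yF(x,y)$, which is expressible. The restriction of $F$ to this set is repelling, so the set is all of $B$.

*The graph $H$ is bipartite.* Otherwise, let $c_0,\dots,c_{j-1}$ be a shortest odd cycle, so that $j\ge3$. Then $F'=F^{j-2}$ is repelling on $B$, because $H$ has no closed walk of length $j-2$. Going back and forth along an edge shows that $F'(c_0,c_1)=F'(c_1,c_2)=0$. Going around the cycle shows that $F'(c_2,c_0)=0$.

The expressible set $\operatorname{argmin}_xF'(c_1,x)$ therefore contains $c_0$ and $c_2$, but not $c_1$. The restriction of $F'$ to this set is repelling, contrary to the choice of $B$.

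*Even and odd walks.* Every vertex lies on an edge of cost $0$, so $F^{j+2}\le F^j$. As the values lie in $\mathbb N\cup\{\infty\}$, the sequences $F^{2j}$ and $F^{2j+1}$ stabilize. Their limits $d_0$ and $d_1$ are expressible, and give the least costs of even and odd walks. On $B$ we have $d_0(x,x)=0$ and
$$d_{i+j}(x,z)\le d_i(x,y)+d_j(y,z),\tag{4}$$
with indices taken modulo $2$.

Let $L=\min_{x\in B}d_1(x,x)$. It is finite because $F$ is finite on the diagonal of $B$, and positive because $H$ is bipartite. By (4) and symmetry,
$$d_0(x,y)+d_1(x,y)\ge L\qquad\text{for all }x,y\in B.$$
Call a pair *tight* if equality holds.

Some tight pair has $d_0>0$. Indeed, let $d_1(x,x)=L$ and let $y$ be a neighbor of $x$ in $H$. Then $d_1(x,y)=0$, and $d_0(x,y)\le L$ by (4). So $(x,y)$ is tight and $d_0(x,y)=L$. Choose a tight pair $(a,b)$ for which $\delta=d_0(a,b)$ is positive and as small as possible.

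*The two sides of the cut.* By (4), the set
$$Z=\{z\mid d_0(a,z)+d_0(z,b)=\delta\}$$
is the argmin of an expressible function, and so it is expressible. For $z\in Z$,
$$d_1(a,z)\le d_1(a,b)+d_0(b,z)=(L-\delta)+(\delta-d_0(a,z))=L-d_0(a,z).$$
Thus $(a,z)$ is tight. By the choice of $\delta$, the value $d_0(a,z)$ is $0$ or $\delta$. Hence $Z$ is the disjoint union of
$$Z_0=\{z\in Z\mid d_0(a,z)=0\}\quad\text{and}\quad Z_1=\{z\in Z\mid d_0(b,z)=0\},$$
which contain $a$ and $b$, respectively.

By (4), the value of $d_1$ does not change when an argument is replaced by a point at $d_0$-distance $0$. Also, $d_1(a,a)$ and $d_1(b,b)$ are at most $d_0(a,b)+d_1(a,b)=L$, so both equal $L$. Finally, $d_1(a,b)=L-\delta$. The restriction of $d_1-(L-\delta)$ to $Z^2$ is therefore an expressible cut function. □
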